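# Beyond Observed Masks: Tree Size Sets the Cost of Mask-Conditional Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction (CP) with missing covariates aims at coverage conditional on the missingness pattern, or mask. There are $2^d$ masks, and in high dimension the mask of a test point has rarely been seen before. We ask how many calibration points are needed when the base model is a tree ensemble that handles missing values natively. For ensembles of bounded total weight, and data missing completely at random with an unknown mask distribution, we obtain two minimax rates. Neither depends on the dimension or on the number of trees. On average over masks, coverage shortfall and excess length can be reduced to $(\Lambda/n)^{1/4}$, up to logarithms, where $\Lambda$ is the number of leaves of one tree. Exact validity on every mask is also attainable. Under a low-order positivity condition it costs an excess of order $D/\log n$, where $D$ is the depth. The lower bounds hold for all procedures. No such dimension-free guarantee holds for impute-then-predict pipelines, even with a single stump.

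## 1 Introduction

A prediction set with marginal coverage $1-\alpha$ can undercover badly when particular covariates are missing. Writing $M\in\{0,1\}^d$ for the mask, Zaffran et al. (2023) therefore proposed *mask-conditional validity* (MCV):
$$\mathbb P\big(Y\in\hat C(X)\mid M=m\big)\ge 1-\alpha\quad\text{for all } m .$$
Calibrating each mask separately needs exponentially many points. So does calibrating on the rows that observe everything the test point observes.

Fan et al. (2026) take another route. They train tree ensembles directly on the masked covariates and calibrate on the resulting tree embedding. Their guarantees are exact for single coordinates and for masks seen in calibration. For the other masks they give an approximate bound, but this bound can be positive on at most $n_{\rm tree}+d+1$ masks (Proposition 2.4). Yet in dimension 100 they report almost no coverage shortfall on unseen masks. In other experiments their embedding outperforms an imputation baseline. This suggests the question studied here:

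*Does the native treatment of missing values by trees make unseen masks easier to calibrate, and which property of the ensemble sets the cost?*

Related work is discussed in Appendix A.

**Our contribution.** We keep the base model and the score of Fan et al. (2026) and design new calibration rules. The main observation is that, once the complete covariate vector is fixed, a small tree is a simple function of the mask. When missingness is independent of the data, mask-conditional coverage is an average of functions built from these pieces. It inherits their low complexity, whatever the data distribution.

(1) **A polynomial rate on average over masks.** For trees with $\Lambda$ leaves, the minimax rate for shortfall risk and excess length is $(\Lambda/n)^{1/4}$, up to logarithmic factors. No condition is placed on the mask distribution.

(2) **Exact validity on every mask.** We construct a procedure that is MCV in finite samples, including on masks that no calibration row can reproduce. For trees of depth $D$ its excess is $O(D/\log n)$, and this order is optimal.

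(3) **A separation from imputation.** Both dimension-free guarantees fail when an imputation step precedes a single stump.

## 2 Background

Let $(\bar X,Y)$ be a complete observation with $\bar X\in\mathbb R^d$. Let $M_j=1$ when coordinate $j$ is missing, and let $\mathrm{obs}(m)=\{j:m_j=0\}$. We write $x^m$ for $x$ with its coordinates outside $\mathrm{obs}(m)$ replaced by NA. We observe $X=\bar X^M$ and $Y$. The calibration sample $\mathcal C$ consists of $n\ge2$ independent copies of $(X,Y)$, and the test point is a further copy.

The base model is trained separately and is held fixed. It consists of two ensembles $\mu_{\rm l},\mu_{\rm u}$, and the score is that of conformalized quantile regression:
$$S(x,y)=\max\{\mu_{\rm l}(x)-y,\ y-\mu_{\rm u}(x)\}.$$

**Assumption 2.1 (MCAR).** $M$ is independent of $(\bar X,Y)$.

The law of $M$ is unknown, and its coordinates may be dependent.

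**Assumption 2.2 (Native ensembles).** The response and both ensembles take values in $[0,1]$. Each ensemble has the form $\sum_t\lambda_tT^{(t)}$, with leaf values in $[-1,1]$ and $\sum_t|\lambda_t|\le W$, where $W\ge1$. Each tree has at most $\Lambda$ leaves and depth at most $D\ge1$. Each internal node compares one coordinate with a threshold and sends NA to a fixed child.

This is how LightGBM and XGBoost treat missing values. A forest that averages its trees has $W=1$. We let $B\ge2$ bound the number of intervals into which the thresholds cut any one coordinate.

**Assumption 2.3 (Anti-concentration).** Given $\bar X$, the response has a density bounded by $L$.

Put $F_m(t)=\mathbb P(S(\bar X^m,Y)\le t)$. Under MCAR this is the distribution function of the score given $M=m$. It is $2L$-Lipschitz, with $F_m(-1)=0$ and $F_m(1)=1$.

A *threshold rule* outputs $\hat C(X)=\{y\in[0,1]:S(X,y)\le\hat q(M)\}$. The *oracle* is the threshold rule that uses the true $(1-\alpha)$-quantile of $F_m$. A *procedure* is any rule, possibly randomized, that outputs a subset of $[0,1]$ from $\mathcal C$ and $X$.

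For a procedure, let $\mathrm{cov}(m)=\mathbb P(Y\in\hat C(X)\mid M=m,\mathcal C)$. Let $\mathrm{ex}(m)$ be its expected length given $M=m$ and $\mathcal C$, minus the expected length of the oracle on that mask. We use the risk
$$\mathcal R=\alpha^{-1}\,\mathbb E\big(1-\alpha-\mathrm{cov}(M)\big)_+\;+\;\mathbb E\,\mathrm{ex}(M).$$
The first expectation is the coverage shortfall risk of Fan et al. (2026), with masks weighted by their probabilities.

Call a law *regular* if Assumptions 2.1 and 2.3 hold with $L=4$ and, for each mask $m$ of positive probability, the density of $Y$ given $\bar X^m$ is at least $\alpha$ on $[0,1]$. Threshold sets are nested, so under a regular law every threshold rule satisfies
$$\mathrm{ex}(m)\le\alpha^{-1}\big(\mathrm{cov}(m)-1+\alpha\big)_+ .\tag{1}$$
Our upper bounds concern coverage. Inequality (1) turns them into bounds on length, which can be compared with our lower bounds.

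We first record the limit of the existing all-mask guarantee. Let $\pi_m=\mathbb P(M=m)>0$. Let $\Delta_m$ be the $L^2$ distance from $\mathbf 1\{M=m\}/\pi_m$ to the span of the $n_{\rm tree}$ tree outputs, the $d$ mask coordinates and the constant. The lower bound on coverage in Theorem 3.7 of Fan et al. (2026) is at most $(1-\alpha)(1-\Delta_m)$.

**Proposition 2.4.** At most $n_{\rm tree}+d+1$ masks satisfy $\Delta_m<1$.

## 3 Methodology

Throughout, $C$ and $c$ denote positive absolute constants, and subscripts indicate any further dependence. Proofs are in Appendix B.

### 3.1 Cond: $M=m$, on average over $m$

Let $\mathcal G_L$ be the set of $L$-Lipschitz distribution functions of laws on $[0,1]$. For a threshold function $\tau:\{0,1\}^d\to[-1,1]$, let $\mathcal H_\tau$ consist of the functions
$$h_{x,G}(m)=\Big[G\big(\mu_{\rm u}(x^m)+\tau(m)\big)-G\big(\mu_{\rm l}(x^m)-\tau(m)\big)\Big]_+ ,\qquad x\in\mathbb R^d,\ G\in\mathcal G_L .$$
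If $G_x$ is the distribution function of $Y$ given $\bar X=x$, then
$$F_m(\tau(m))=\mathbb E\,h_{\bar X,G_{\bar X}}(m).\tag{2}$$
Thus the coverage of $\tau$, viewed as a function of the mask, lies in the known set $\operatorname{conv}\mathcal H_\tau$. It can therefore be learned by regression. We use this to run a bisection for all masks at once.

**Fitting by parallel bisection.** Split the first $\lceil n/2\rceil$ calibration points into $R=\lceil\log_2n\rceil$ folds of nearly equal size. Start from $a\equiv-1$ and $b\equiv1$. In round $r=1,\dots,R$:

1. Set $\tau_r=(a+b)/2$.
2. Let $\hat c_r\in\operatorname{conv}\mathcal H_{\tau_r}$ be the least-squares fit of $\mathbf 1\{S(X^i,Y^i)\le\tau_r(M^i)\}$ on $M^i$, using fold $r$.
3. If $\hat c_r(m)\ge1-\alpha$, set $b(m)=\tau_r(m)$. Otherwise set $a(m)=\tau_r(m)$.

Finally, let $\hat s$ be the split conformal quantile of $S(X^i,Y^i)-b(M^i)$ on the remaining points, and put $\hat q(m)=b(m)+\hat s$.

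**Theorem 3.1.** This rule has marginal coverage at least $1-\alpha$ under any missingness mechanism. Under Assumptions 2.1–2.3,
$$\mathbb E\,\big|\mathrm{cov}(M)-(1-\alpha)\big|\le C(\log n)^{5/4}\Big(\frac Vn\Big)^{1/4},\qquad V=L+\min\{L^2W^2\Lambda,\ d\log B\}.$$

**Proof sketch.** As $x$ varies, one tree produces at most $2^\Lambda$ functions of the mask. Gaussian width is subadditive, so the ensemble has width $O(W\sqrt\Lambda)$, however many trees it contains. Convex hulls do not increase Rademacher complexity, so each round has root mean squared error about $(V/n)^{1/4}$. The bisection loses only the largest of these $R$ errors.

The second term in the minimum shows that a calibration size nearly linear in $d$ suffices for histogram-based trees of any size. The next result shows that the exponent $1/4$ cannot be improved, even by procedures that ignore the score.

**Theorem 3.2.** Let $\alpha\le1/4$ and $n\ge\Lambda\ge4$. There are ensembles with $W=1$ and at most $\Lambda$ leaves per tree, on $d\le\Lambda+\log_2n$ binary covariates, such that every procedure satisfies
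$$\mathcal R\ge c\,\alpha^2(\log n)^{-3/2}\Big(\frac\Lambda n\Big)^{1/4}$$
under some regular law.

By (1), the minimax value of $\mathcal R$ over regular laws and ensembles with $W=1$ is $(\Lambda/n)^{1/4}$, up to logarithms and constants depending on $\alpha$.

### 3.2 Cond: $M=m,\ \forall m\in\{0,1\}^d$

An average guarantee can overlook rare masks. To protect all of them, we bound the coverage indicator from below by a polynomial. Every term of that polynomial involves only a few covariates.

**Lemma 3.3.** Let $k\ge1$ and $t\in(-1,1)$. There are a polynomial $\Pi_t(u,v)$ of degree at most $2k$ and a function $E_t\ge0$ such that, on $[-1,1]^2$,
$$0\le\mathbf 1\{\max(u,v)\le t\}-\Pi_t(u,v)\le5E_t(u)+E_t(v),\qquad\int_{-1}^1E_t\le\frac{2\pi}{k+1}.$$
The absolute values of the coefficients of $\Pi_t$ sum to at most $216\cdot9^k$.

**Fitting by available-case moments.** Fix a tuning value $\rho\in(0,1]$ and set
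$$\kappa=2\log(12W)+D\log(4/\rho),\qquad k=\Big\lfloor\frac{\log n}{4\kappa}\Big\rfloor,\qquad\beta=\alpha n^{-1/8}.$$
If $k=0$, output $[0,1]$. Otherwise let $\mathcal T=\{j/k:|j|<k\}$ and fix the test mask $m$. Write each ensemble as a weighted sum of leaf indicators and expand:
$$\Pi_t\big(\mu_{\rm l}(x^m)-y,\ y-\mu_{\rm u}(x^m)\big)=\sum_\varphi w_{t,\varphi}\,\varphi(x,y).\tag{3}$$
Each $\varphi$ is a power of $y$ times a product of at most $2k$ leaf indicators evaluated at $x^m$. It takes values in $[0,1]$, and depends on $x$ only through a set $I_\varphi\subseteq\mathrm{obs}(m)$ of at most $2kD$ coordinates.

Let $n_\varphi$ be the number of calibration rows that observe all of $I_\varphi$. Let $\bar\varphi$ be the mean of $\varphi$ over these rows, with $\bar\varphi=0$ if there are none. Define
$$\hat Q(t)=\sum_\varphi w_{t,\varphi}\,\bar\varphi,\qquad\xi=\frac1\beta\sum_{t\in\mathcal T}\sum_\varphi\frac{|w_{t,\varphi}|}{\sqrt{n_\varphi+1}} .$$
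The threshold $\hat q(m)$ is the smallest $t\in\mathcal T$ with $\hat Q(t)\ge1-\alpha+\beta+\xi$. If there is none, $\hat q(m)=1$.

**Theorem 3.4.** Under Assumptions 2.1 and 2.2, this rule is MCV: $\mathbb E\,\mathrm{cov}(m)\ge1-\alpha$ for every $m$. Suppose also that Assumption 2.3 holds and that
$$\mathbb P\big(I\subseteq\mathrm{obs}(M)\big)\ge\rho^{|I|}\quad\text{whenever }|I|\le\log n.\tag{4}$$
Then, for every $m$,
$$\mathbb E\big(\mathrm{cov}(m)-1+\alpha\big)_+\le\frac{168\,L\kappa}{\log n}+\frac{434}{\alpha\,n^{1/8}} .$$

Validity does not depend on the choice of $\rho$. Condition (4) holds if coordinates are observed independently with unknown probabilities at least $\rho$. It does not require any complete row. For fixed $\alpha,L,W,\rho$, the bound is $O(D/\log n)$.

**Theorem 3.5.** Let $\alpha\le1/4$ and $D\ge1$, and let coordinates be observed independently with probability $\rho\in(0,1)$. For each $n$ there are a dimension $d$, ensembles of depth $D$ with $W=1$, and a regular law $P_0$ with the following property. Every procedure that is MCV for all regular laws with this mask distribution satisfies, under $P_0$ and at the complete mask $m=0$,
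$$\mathbb E\,\mathrm{ex}(m)\ge c_\rho\min\Big\{1,\frac D{\log n}\Big\}.$$

Hence, uniformly in the dimension, exact validity on every mask is compatible with vanishing excess length if and only if $D=o(\log n)$. At fixed depth, protecting every mask takes a sample size exponential in the inverse accuracy. Protecting a typical mask takes only a polynomial one.

### 3.3 Impute-then-predict pipelines

The upper bounds use the fact that a node reads only its own coordinate. After imputation, one node can read the whole row.

**Corollary 3.6.** Let $\alpha\le1/4$. Let $\mu_{\rm l}$ and $\mu_{\rm u}$ be shifts of a single stump applied to imputed covariates.

(a) Suppose that imputation carries the last observed value forward and that $d\ge n$. For a suitable stump, every procedure has $\mathcal R\ge\alpha^2/1024$ under some regular law.

(b) Take the mask distribution of Theorem 3.5, with $n\le\rho^{-(d-1)}/24$. There are an imputation map, a stump and a regular law under which every MCV procedure has $\mathbb E\,\mathrm{ex}(m)\ge1/24$ at a mask with one missing coordinate.

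## 4 Conclusion and future work

Under MCAR, native tree ensembles can be calibrated on unseen masks with a sample size that does not grow with the dimension. The number of leaves governs the average error, and the depth governs the price of exact validity on every mask. It remains open whether the rate of Theorem 3.1 can be attained in polynomial time.

**Limitations.** The results are statistical. The first rule optimizes over a convex hull with exponentially many generators, and the expansion (3) can be very long. The constants in Theorem 3.4 are too large for practical use. A logarithmic gap separates Theorems 3.1 and 3.2, and we do not claim optimal dependence on $L$, $W$ or $\rho$. We do not analyze the estimator of Fan et al. (2026), and our mask-conditional guarantees do not cover their non-MCAR settings. Some restriction on the mechanism is necessary: if $Y$ can depend freely on $M$, even a model with no splits poses $2^d$ unrelated calibration problems.

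# Appendix

## A Related Work

**Prediction sets with missing values.** Zaffran et al. (2023, 2024) obtain MCV under our Assumption 2.1 by masking additional entries. Their exact method uses only the rows that observe all of $\mathrm{obs}(m)$. Under independent missingness, this is a fraction $\rho^{|\mathrm{obs}(m)|}$ of the sample. Their nested methods keep more rows but hide extra test coordinates, so they do not target the oracle for $m$. Fan et al. (2025) treat general mechanisms through a likelihood ratio, which must be known or estimated.

Moayedikia (2026) pools nested masks under a dominance condition. Over that class, the worst-case error for a mask is still governed by the number of rows carrying that exact mask. Fan et al. (2026) is the closest work and supplies our base model and evaluation criteria. We know of no earlier bound that approaches the oracle on unseen masks in terms of tree size alone.

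**Conditional guarantees.** Gibbs et al. (2025) give exact validity over finite-dimensional classes of weight functions. When the score laws of different masks are unrelated, the construction of Areces et al. (2024) forces an average error of order $\sqrt{2^d/n}$ for threshold rules; see Remark 2 of Moayedikia (2026). Theorem 3.1 avoids this barrier because MCAR and the tree structure link those laws.

**Techniques.** Controlling an ensemble through the complexity of one base learner is classical (Koltchinskii and Panchenko, 2002). Here the roles are exchanged: the ensemble is fixed, the covariate vector is the parameter, and the mask is the input. The exponent $1/4$ is familiar from convex aggregation (Tsybakov, 2003). The latent structure in Theorem 3.2 was suggested by max-norm matrix completion (Cai and Zhou, 2016).

Recovering a distribution from logarithmically many moments appears in Tian et al. (2017). Dimension-free estimation from erased records is the subject of population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). The one-sided polynomials are Selberg's, and hiding a perturbation in a parity is a standard device.

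## B Proofs

### B.1 Proof of Proposition 2.4

The functions $e_m=\mathbf 1\{M=m\}/\sqrt{\pi_m}$ are orthonormal. Let $P$ be the orthogonal projection onto the span of the features, and let $p\le n_{\rm tree}+d+1$ be its rank. Then $\sum_m\|Pe_m\|^2\le p$ and $\Delta_m^2=(1-\|Pe_m\|^2)/\pi_m$. So $\Delta_m<1$ implies $\|Pe_m\|^2>1-\pi_m$. If $N\ge1$ masks have this property, summing over them gives $N-1<p$. ∎

### B.2 Proof of Theorem 3.1

Marginal validity is the usual split conformal guarantee, applied conditionally on the first half of the data. For the second claim we may assume $V\le n$. We use symmetrization, contraction, Sudakov's minoration and Dudley's entropy bound in their standard forms (Wainwright, 2019, Chapters 4 and 5).

*Step 1: Entropy in the mask.* Fix $\tau$ and masks $m^1,\dots,m^\nu$. Equip $\mathbb R^\nu$ with the norm $\nu^{-1/2}\|\cdot\|_2$, and write $\mathcal N(\varepsilon,\cdot)$ for covering numbers.

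For one tree $T$, the vector $(T(x^{m^i}))_{i\le\nu}$ depends on $x$ only through the outcomes of fewer than $\Lambda$ comparisons. It therefore takes at most $2^\Lambda$ values, all in $[-1,1]^\nu$. For independent standard Gaussians $g_i$, the maximal inequality gives
$$\mathbb E\sup_x\ \nu^{-1/2}\sum_ig_iT(x^{m^i})\le\sqrt{2\Lambda}.$$
For either ensemble $\mu$, the set $U=\{(\mu(x^{m^i}))_i:x\in\mathbb R^d\}$ thus has Gaussian width at most $W\sqrt{2\Lambda}$ in this normalization. Sudakov's minoration yields $\log\mathcal N(\varepsilon,U)\le CW^2\Lambda/\varepsilon^2$. We also have $|U|\le B^d$.

The class $\mathcal G_L$ has sup-norm entropy at most $CL/\varepsilon$ for $\varepsilon\le1$. Moreover,
$$|h_{x,G}(m)-h_{x',G'}(m)|\le L|\mu_{\rm u}(x^m)-\mu_{\rm u}(x'^m)|+L|\mu_{\rm l}(x^m)-\mu_{\rm l}(x'^m)|+2\|G-G'\|_\infty .$$
Combining the three covers gives $\log\mathcal N(\varepsilon,\mathcal H_\tau)\le CV/\varepsilon^2$ for $\varepsilon\le1$. Dudley's bound, truncated at $\nu^{-1/2}$, shows that the Rademacher complexity of $\mathcal H_\tau$ is at most $C\sqrt{V/\nu}\,\log(e\nu)$. The same bound holds for its convex hull.

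*Step 2: One round.* Condition on the earlier folds, so that $\tau_r$ is fixed. Put $c_r(m)=F_m(\tau_r(m))$. The set $\mathcal H_{\tau_r}$ is compact in a finite-dimensional space, so (2) gives $c_r\in\operatorname{conv}\mathcal H_{\tau_r}$.

By MCAR, $c_r$ is the regression function in round $r$. Hence the excess squared loss of $\hat c_r$ is its squared $L^2$ distance to $c_r$. Symmetrization and contraction bound the expected excess loss by four times the Rademacher complexity. Each fold has at least $n/(4R)$ points, so
$$\mathbb E\big(\hat c_r(M)-c_r(M)\big)^2\le C\sqrt{VR/n}\,\log n .$$

*Step 3: Bisection.* Let $e(m)=\max_r|\hat c_r(m)-c_r(m)|$. The update rule preserves the inequalities
$$F_m(a(m))\le1-\alpha+e(m),\qquad F_m(b(m))\ge1-\alpha-e(m).$$
After the last round, $b(m)-a(m)\le2/n$. Since $F_m$ is $2L$-Lipschitz,
$$|F_m(b(m))-(1-\alpha)|\le e(m)+4L/n .$$
Bounding the maximum of squares by their sum gives $\mathbb E\,e(M)^2\le CR\sqrt{VR/n}\log n$. Also $L/n\le(V/n)^{1/4}$. Therefore
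$$\epsilon_n:=\mathbb E|F_M(b(M))-(1-\alpha)|\le C(\log n)^{5/4}(V/n)^{1/4}.$$

*Step 4: The conformal shift.* Condition on the first half of the data and put $\bar F(s)=\sum_m\pi_mF_m(b(m)+s)$. This is the continuous distribution function of the shifted score. So $\bar F(\hat s)$ is the conformal order statistic of a uniform sample, or equals $1$ when $\hat s=\infty$. In both cases $\mathbb E|\bar F(\hat s)-(1-\alpha)|\le Cn^{-1/2}$.

The difference $F_m(b(m)+\hat s)-F_m(b(m))$ has the same sign for every $m$. Hence
$$\sum_m\pi_m|F_m(b(m)+\hat s)-F_m(b(m))|=|\bar F(\hat s)-\bar F(0)|.$$
The right side has expectation at most $\epsilon_n+Cn^{-1/2}$. The total error is at most $2\epsilon_n+Cn^{-1/2}$. ∎

### B.3 Proof of Lemma 3.3

We use Selberg's theorem (Montgomery, 1994, Chapter 1). For every arc $I\subset\mathbb R/\mathbb Z$ and every $k\ge1$, there are real trigonometric polynomials $S^-\le\mathbf 1_I\le S^+$ of degree at most $k$ with $\int S^\pm=|I|\pm1/(k+1)$.

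Apply this to the symmetric arc $I=\{\vartheta:\cos2\pi\vartheta\le t\}$ and take even parts. With $u=\cos2\pi\vartheta$, we obtain polynomials $P^\pm(u)$ of degree at most $k$ such that
$$P^-(u)\le\iota(u):=\mathbf 1\{u\le t\}\le P^+(u)\quad\text{on }[-1,1].$$

Put $E_t=P^+-P^-$. As a function of $\vartheta$, it is nonnegative and even, with mean $2/(k+1)$. The change of variables gives $\int_{-1}^1E_t\le2\pi/(k+1)$. Each of its $2k+1$ Fourier coefficients is bounded in modulus by the mean, so $E_t\le4$. Consequently $0\le P^+\le5$ and $|P^-|\le4$.

Define $\Pi_t(u,v)=P^-(u)P^+(v)-E_t(v)$. Then
$$\iota(u)\iota(v)-\Pi_t(u,v)=\big(\iota(u)-P^-(u)\big)P^+(v)+\Big[E_t(v)-\iota(u)\big(P^+(v)-\iota(v)\big)\Big].$$
The first term lies in $[0,5E_t(u)]$, and the second lies in $[0,E_t(v)]$.

For the coefficients, note that a polynomial $P$ of degree at most $k$ has Chebyshev coefficients bounded by $2\|P\|_\infty$. By the three-term recurrence, the $j$th Chebyshev polynomial has absolute coefficient sum at most $3^j$. So $P$ has absolute coefficient sum at most $3^{k+1}\|P\|_\infty$. For $\Pi_t$ this gives $20\cdot9^{k+1}+4\cdot3^{k+1}\le216\cdot9^k$. ∎

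### B.4 Proof of Theorem 3.4

If $k=0$, coverage is $1$ and the stated upper bound exceeds $1$. Assume $k\ge1$ and fix $m$. Let $Q(t)$ be the expectation of (3) at $(\bar X,Y)$. Lemma 3.3 gives $Q(t)\le F_m(t)$.

*Step 1: Validity.* Condition on the calibration masks, which determine $\xi$. By MCAR, $\bar\varphi$ is an average of $n_\varphi$ independent copies of $\varphi(\bar X,Y)\in[0,1]$. Its expected absolute error is at most $(n_\varphi+1)^{-1/2}$, including when $n_\varphi=0$. By Markov's inequality, the event
$$\mathcal E=\Big\{\max_{t\in\mathcal T}|\hat Q(t)-Q(t)|\le\xi\Big\}$$
has probability at least $1-\beta$. On $\mathcal E$ we have $F_m(\hat q(m))\ge1-\alpha+\beta$. This includes the default threshold, since $F_m(1)=1$ and $\beta\le\alpha$. Thus
$$\mathbb E\,\mathrm{cov}(m)\ge(1-\beta)(1-\alpha+\beta)\ge1-\alpha .$$

*Step 2: Size of the margin.* Each argument of $\Pi_t$ in (3) is a combination of leaf indicators and $y$, with absolute coefficient sum at most $W2^D+1\le2W2^D$. Since $|\mathcal T|\le4^k$,
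$$\sum_{t,\varphi}|w_{t,\varphi}|\le216\,(12W2^D)^{2k}.$$
The count $n_\varphi$ is binomial. Since $2kD\le\log n$, condition (4) shows that its success probability is at least $\rho^{2kD}$. A binomial variable with parameters $(n,p)$ satisfies $\mathbb E(n_\varphi+1)^{-1}\le1/(np)$. Jensen's inequality then gives
$$\mathbb E\,\xi\le216\,\beta^{-1}e^{\kappa k}n^{-1/2}\le216\,\alpha^{-1}n^{-1/8}.$$

*Step 3: Overcoverage.* Both arguments of $\Pi_t$ have densities bounded by $L$. By Lemma 3.3, $F_m(t)-Q(t)\le12\pi L/(k+1)$.

The point $t^-=\hat q(m)-1/k$ is either $-1$ or a grid point that failed the selection test. In both cases, on $\mathcal E$,
$$F_m(t^-)\le1-\alpha+\beta+2\xi+12\pi L/(k+1).$$
Moving from $t^-$ to $\hat q(m)$ adds at most $2L/k\le4L/(k+1)$. Accounting for the complement of $\mathcal E$,
$$\mathbb E(\mathrm{cov}(m)-1+\alpha)_+\le2\beta+2\,\mathbb E\xi+42L/(k+1).$$
The claim follows from $1/(k+1)\le4\kappa/\log n$. ∎

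### B.5 A family of hard laws

All the lower bounds use the following construction. Let $\alpha\le1/4$ and $J\ge1$. For $b$ uniform on $\{\pm1\}^J$, set
$$\mu(b)=\frac12+\frac1{8J}\sum_lb_l,\qquad C_0(b)=\Big[\mu(b)-\frac14,\ \mu(b)+\frac14\Big],\qquad\chi(b)=\prod_lb_l .$$
Each $b_l$ will be the output of one tree, and $\mu_{\rm l},\mu_{\rm u}$ will be the endpoints of $C_0$. These ensembles take values in $[1/8,7/8]$ and satisfy Assumption 2.2 with $W=1$.

Let $\psi(y)=\mathbb E[\chi(b)\mathbf 1\{y\in C_0(b)\}]$ and $\omega=\operatorname{sign}\psi$. For $\zeta\in[-1,1]$ and $y\in[0,1]$, define
$$f_\zeta(y\mid b)=2\alpha+(2-4\alpha)\mathbf 1\{y\in C_0(b)\}+\zeta\alpha\,\chi(b)\,\omega(y).$$

**Lemma B.1.**

(i) The sets $\{\omega=1\}$ and $\{\omega=-1\}$ have measure $1/4$. Each $f_\zeta(\cdot\mid b)$ is a probability density with values in $[\alpha,2]$.

(ii) Under $f_\zeta$, the set $C_0$ has coverage $1-\alpha+\zeta\alpha/(4J)$.

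(iii) Let $C$ be a random set, conditionally independent of $Y$ given $b$, with expected length $1/2+z$. For either choice $\gamma=\alpha(2+|\zeta|)$ or $\gamma=2-\alpha(2+|\zeta|)$, its coverage under $f_\zeta$ is at most $1-\alpha+\zeta\alpha/(4J)+\gamma z$.

*Proof.* Let $g(u)=\mathbb E[\chi(b)\mathbf 1\{\mu(b)\le u\}]$. This function vanishes outside $[3/8,5/8)$. Cut that interval into $J$ equal pieces, indexed by $i=0,\dots,J-1$. On the $i$th piece,
$$g=2^{-J}\sum_{i'\le i}(-1)^{J-i'}\binom J{i'}=(-1)^{J-i}\,2^{-J}\binom{J-1}i .$$
Hence $\int|g|=1/(8J)$. Almost everywhere, $\psi(y)=g(y+1/4)-g(y-1/4)$, and the two terms have disjoint supports. This gives the measures in (i), and therefore $\int\omega=0$. It also gives $\int\omega\psi=\int|\psi|=1/(4J)$. The rest of (i) and part (ii) follow by integration.

For (iii), we have $f_\zeta\ge\gamma$ on $C_0$ and $f_\zeta\le\gamma$ outside it. Integrate the inequality $(\mathbf 1_C-\mathbf 1_{C_0})(f_\zeta-\gamma)\le0$. ∎

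### B.6 Proof of Theorem 3.2

Let $K=\lfloor\Lambda/2\rfloor$. Let $N=2^{J-1}$ be the power of two in $[\sqrt{n/K},\,2\sqrt{n/K})$. Set
$$\varepsilon=\frac\alpha{16\sqrt{N\log n}},\qquad\delta=\frac{\alpha\varepsilon}{4J}.$$

*Step 1: Masks and trees.* The covariates are signs, arranged in $J$ groups. Group 1 consists of $\bar X_{1,1},\dots,\bar X_{1,K}$. Each group $l\ge2$ consists of $\bar X_{l,0}$ and $\bar X_{l,1}$. Thus $d=K+2(J-1)\le\Lambda+\log_2n$.

The mask reveals one uniformly chosen coordinate in each group, independently across groups. There are $KN$ masks, indexed by $m=(j,e)$ with $j\le K$ and $e=(e_2,\dots,e_J)\in\{0,1\}^{J-1}$.

Tree $l$ scans its group until it finds an observed coordinate, and returns the sign $b_l$ of that coordinate. It needs $2K\le\Lambda$ leaves for $l=1$, and four leaves otherwise.

*Step 2: Complete-data laws.* For $\theta\in\{\pm1\}^{KN}$, generate $(\bar X,Y)$ from the following mixture.

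- With probability $1-\alpha$, draw $b$ uniformly and set every coordinate of group $l$ equal to $b_l$. Draw $Y$ from the density $(f_0(\cdot\mid b)-\alpha)/(1-\alpha)$.
- With probability $\alpha$, draw $Y$ uniformly on $[0,1]$, and fill groups $2,\dots,J$ with independent uniform signs. Given these, draw the signs $\bar X_{1,j}$ independently, with means
$$\omega(Y)\,\varepsilon\sum_e\theta_{j,e}\prod_{l\ge2}\bar X_{l,e_l}.\tag{5}$$

Call $\theta$ *feasible* if (5) always lies in $[-1,1]$. For uniform $\theta$, apply Hoeffding's inequality and a union bound over the $KN^2\le4n$ choices of $j$ and of the signs. This gives
$$\mathbb P(\theta\text{ is infeasible})\le8n^{1-128/\alpha^2}.\tag{6}$$

Fix a feasible $\theta$ and a mask $m=(j,e)$. Every term $e'\ne e$ in (5) contains an unobserved independent sign, so it averages to zero. The second component therefore gives $(b,Y)$ the density $1+\varepsilon\theta_m\chi(b)\omega(y)$ with respect to the uniform measure. Adding the two components, we find that on mask $m$ the vector $b$ is uniform and $Y$ has conditional density $f_{\varepsilon\theta_m}$.

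Given $\bar X$, the law of $Y$ is a mixture of densities bounded by $2$ and of uniform laws on the level sets of $\omega$. Its density is at most $4$. So the law is regular.

For infeasible $\theta$, we use the same densities $f_{\varepsilon\theta_m}$ to define the observed data, the oracle and the risk. These values of $\theta$ are discarded at the end.

*Step 3: Loss on one mask.* Fix $m$ and $\mathcal C$. Let $1/2+z$ be the expected length of the procedure on this mask. It does not depend on $\theta$, because $b$ is always uniform. Let $\mathcal L_\pm$ be the value of $\alpha^{-1}(1-\alpha-\mathrm{cov}(m))_++\mathrm{ex}(m)$ when $\theta_m=\pm1$.

Suppose $\theta_m=-1$. Then $C_0$ undercovers by $\delta$, and the density outside it is at least $\alpha(2-\varepsilon)$. The oracle length is therefore at most $1/2+\delta/(\alpha(2-\varepsilon))$; the required widening fits inside $[0,1]$. With $\gamma_1=\alpha(2+\varepsilon)$, Lemma B.1(iii) gives
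$$\mathcal L_-\ge\alpha^{-1}(\delta-\gamma_1z)_++z-\frac\delta{\alpha(2-\varepsilon)} .$$
Since $\alpha^{-1}\ge\gamma_1^{-1}$, we always have
$$\mathcal L_-\ge\frac\delta{\gamma_1}-\frac\delta{\alpha(2-\varepsilon)}\ge-\frac{\delta\varepsilon}\alpha .$$
If $z\le0$, the first inequality gives $\mathcal L_-\ge\delta/(3\alpha)\ge\delta/2$.

Suppose $\theta_m=+1$. Then $C_0$ overcovers by $\delta$. Put $\gamma_2=2-\alpha(2+\varepsilon)\ge1$. The density inside $C_0$ is at most $\gamma_2+2\alpha\varepsilon\le2$, so the oracle length is at most $1/2-\delta/(\gamma_2+2\alpha\varepsilon)$. Hence
$$\mathcal L_+\ge\alpha^{-1}(-\delta-\gamma_2z)_++z+\frac\delta{\gamma_2+2\alpha\varepsilon}.$$
As before, $\mathcal L_+\ge-\delta\varepsilon/\alpha$ always. If $z>0$, then $\mathcal L_+\ge\delta/2$.

Define the test $\hat\theta_m=-1$ if $z>0$, and $\hat\theta_m=+1$ otherwise. Since $\varepsilon\le\alpha/16$, the loss on mask $m$ is at least
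$$\frac\delta2\,\mathbf 1\{\hat\theta_m\ne\theta_m\}-\frac\delta{16}.$$

*Step 4: Averaging over $\theta$.* Flipping $\theta_m$ changes only the law of rows with mask $m$. We have $|f_\varepsilon-f_{-\varepsilon}|\le2\alpha\varepsilon$ and $f_{\pm\varepsilon}\ge\alpha$. The chi-squared divergence between the two laws on that mask is thus at most $4\alpha\varepsilon^2\le\varepsilon^2$.

The Kullback–Leibler divergence between the two calibration samples is then at most $n\varepsilon^2/(KN)\le1/2$. By Pinsker's inequality, every test of $\theta_m$ errs with probability at least $1/4$ under the uniform prior. Averaging over masks, the prior mean of $\mathcal R$ is at least $\delta/16$.

Finally, $\mathcal R\le2/\alpha$ and $\delta\ge\alpha^2/(64n^2)$. By (6), the infeasible values of $\theta$ contribute less than $\delta/32$ to this mean. Some feasible $\theta$ therefore satisfies
$$\mathcal R\ge\frac\delta{32}=\frac{\alpha^2}{2048\,J\sqrt{N\log n}} .$$
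The result follows from $J\le C\log n$ and $N\le C\sqrt{n/\Lambda}$. ∎

### B.7 Proof of Theorem 3.5

Let $J$ be the least positive integer with $24nJ\rho^{DJ}\le1$. Since $J\rho^{J/2}$ is bounded in $J$, we have $J\le C_\rho(1+\log n/D)$.

Take $d=DJ$ and let $\bar X$ be uniform on $\{\pm1\}^d$. Split the coordinates into $J$ blocks of size $D$. Tree $l$ returns the product $b_l$ of the signs in block $l$, treating NA as $+1$. It has depth $D$.

For $\zeta\in\{0,-1\}$, let $P_\zeta$ be the law under which $Y$ has conditional density $f_\zeta(\cdot\mid b(\bar X))$. Both laws are regular by Lemma B.1(i).

Their joint densities differ by a multiple of $\omega(y)\prod_{j\le d}x_j$. This term vanishes when any one coordinate is summed out. The two calibration samples can therefore be coupled to agree unless some row is complete. Their total variation distance is at most $n\rho^d$.

Let $1/2+z_\zeta$ be the expected length of the procedure at the complete mask under $P_\zeta$, averaged over calibration. Validity under $P_{-1}$ and Lemma B.1(iii), with $\gamma=3\alpha$, give
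$$1-\alpha\le1-\alpha-\frac\alpha{4J}+3\alpha z_{-1}.$$
So $z_{-1}\ge1/(12J)$. The test covariates have the same law in both models, and lengths lie in $[0,1]$. Hence
$$z_0\ge\frac1{12J}-n\rho^{d}\ge\frac1{24J}.$$
Under $P_0$, the oracle at the complete mask is $C_0$, which has length $1/2$. Thus $\mathbb E\,\mathrm{ex}(0)=z_0\ge1/(24J)$. ∎

### B.8 Proof of Corollary 3.6

(a) Use the construction of Section B.6 with $J=N=1$, $K=d$ and $\varepsilon=\alpha/16$. Exactly one coordinate is observed, and carrying it forward places its value in the last coordinate. A stump on that coordinate returns $b_1$. Every $\theta$ is feasible, and $n\varepsilon^2/K\le1/2$. Steps 3 and 4 give $\mathcal R\ge\delta/16=\alpha^2/1024$.

(b) Use the construction of Section B.7 with $J=1$ and $D=d-1$, and add an independent uniform sign $\bar X_0$. Impute a missing $x_0$ by the product of the other observed signs, and let the stump return the sign of the imputed $x_0$. On the mask where only $x_0$ is missing, the pipeline agrees with the tree of Section B.7. The same argument gives $\mathbb E\,\mathrm{ex}(m)\ge1/12-n\rho^{d-1}\ge1/24$. ∎
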